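# The Memory Needed to Iterate the Logistic Map in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computation of the first $N$ points of an orbit is considered for algorithms that read the binary digits of the initial value once and print the points in order. Only the memory carried from one digit to the next is counted. Spandl related the cost of validated floating-point iteration to the Lyapunov exponent $\lambda$, arriving at $\max(0,\lambda)/\ln 2$ bits per iteration. Two main results are proved. First, three quarters of this amount suffice for every $C^2$ interval map and every orbit with a finite Lyapunov exponent. Second, this factor cannot be improved for any logistic map $\mu x(1-x)$, $\mu<4$, that has an absolutely continuous invariant probability measure. The lower bound holds for Lebesgue almost every initial value, in the limit of high output accuracy. For $\mu=4$ the optimal factor is two thirds.

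*Keywords:* logistic map, Lyapunov exponent, one-pass algorithms, memory lower bounds

## 1. Introduction

Let $f$ map $D=[0,1]$ into itself, and let $x_n=f^n(x)$. If the dynamics is chaotic, a reliable computation of $x_0,\dots,x_N$ requires a precision that grows linearly in $N$. This growth was measured for the logistic map by Müller [18] and Blanck [3]; a recent cost analysis is in [8]. Spandl [21] identified its rate. If the Lyapunov exponent $\lambda(x)$ exists and the orbit approaches $0$ and the critical points slowly enough, his algorithm needs a significand of about $N\max(0,\lambda(x))/\ln2$ bits. He interprets this rate both as a lookahead and as a space complexity, and he argues that it is optimal because two initial values with the same rounding cannot be told apart.

That argument concerns the number of digits to be *read*. It leaves open how many bits have to be *remembered*, since an algorithm may recode what it has read. The doubling map, for example, has a positive exponent and can be iterated by a finite automaton. Among sufficiently smooth functions, only piecewise affine ones are computable on-line with bounded memory [11, 17]. For tent maps, Okada and Kijima [19, 20] obtain polylogarithmic space when the initial value is generated at random or may be perturbed, and they name the logistic map as a next case. None of these works determines the memory needed to follow a given orbit of the logistic map.

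Here that memory is determined for algorithms that read $x$ once. Let $f_\mu(x)=\mu x(1-x)$ have an absolutely continuous invariant probability measure with exponent $\lambda$. For almost every $x$, in the limit of high output accuracy, the optimal number of bits per iteration is
$$
\frac34\cdot\frac{\lambda}{\ln2}\quad\text{if }\mu<4,\qquad\qquad \frac23\cdot\frac{\lambda}{\ln 2}=\frac23\quad\text{if }\mu=4 .
$$
The lower bound uses no complexity assumption and permits arbitrary encodings and running times. The matching upper bound does not count scratch space used between two consecutive digits.

The constants have a heuristic explanation. Suppose that $n$ digits have been read and $\ell$ relevant digits remain. The future of the orbit is then described by a rescaled iterate of $f$, needed to accuracy $2^{-\ell}$. Its value, slope and curvature take $\ell$ bits each. Thus $\min(n,3\ell)$ bits are needed, which is largest at $n=3\ell$. For $\mu=4$ the curvature is redundant, and the maximum occurs at $n=2\ell$. The difficulty is to prove that these numbers carry independent information, for a fixed parameter and on the fixed grid of dyadic points. This is done with Alberti's rank-one theorem [1] and the decoupling theorem for the cone [5].

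Section 2 introduces the complexity measure and gives the algorithm for $\mu=4$. Section 3 gives the general algorithm. Optimality is proved in Section 4.

## 2. The logistic equation and one-pass computation

### 2.1. The complexity measure

The logarithm to base 2 is written $\operatorname{ld}$.

**Definition 2.1.** A *one-pass algorithm with $S$ bits of memory* has at most $2^S$ states, one of them initial. In step $n$ it receives the $n$-th binary digit of $x$. Depending on $n$, the digit and the state, it changes its state and prints a finite, possibly empty, list of numbers. Given $N$ and $p$, it *succeeds* on $x$ if its whole output is a sequence $\hat x_0,\dots,\hat x_N$ with $|\hat x_j-x_j|\le10^{-p}$.

A *scheme* $\mathcal A$ provides such an algorithm for every triple $(N,p,S)$. It is *validated* if these algorithms never print a wrong value. They may give up.

**Definition 2.2.** Let $S_{min}(x,N,p)$ be the least $S$ for which the algorithm provided by $\mathcal A$ succeeds on $x$. The *memory rate* of $\mathcal A$ is
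$$
\sigma_{\mathcal A}(x)=\liminf_{p\to\infty}\ \limsup_{N\to\infty}\frac{S_{min}(x,N,p)}N .
$$

This follows the definition of the loss of significance rate in [21], whose inner loop also reads $x$ once and either finishes or gives up. The lower bounds below apply in particular to the total work space, in bits, of any deterministic machine with one-way input. Since $D=[0,1]$, they also hold for the relative errors used in [21].

### 2.2. Dynamic behavior of the logistic equation

A parameter $\mu\in(0,4]$ is *stochastic* if $f=f_\mu$ has an invariant probability measure $\rho$ with a density $\psi$. Such parameters form a set of positive measure [9]. For a stochastic parameter, $f$ is ergodic with respect to Lebesgue measure [4], the measure $\rho$ is ergodic, and $0<\lambda:=\int\ln|f'|\,d\rho<\infty$ [10].

The set $\{\psi>0\}$ is forward invariant up to null sets, so almost every orbit enters it. Hence Birkhoff's theorem for $\rho$ applies to Lebesgue almost every $x$. In particular,
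$$
\lambda(x):=\lim_{n\to\infty}\tfrac1n\ln|Df^n(x)|=\lambda .
$$
Moreover, after removal of a set of arbitrarily small measure, all late images of Lebesgue measure are bounded by a fixed multiple of $\rho$. Therefore
$$
k_j\to\infty,\quad\rho(E_j)\to0\quad\Longrightarrow\quad \operatorname{Leb}(f^{-k_j}E_j)\to0. \tag{1}
$$

### 2.3. Investigating the parameter $\mu=4$

Put $\theta(x)=\frac1\pi\arcsin\sqrt x$. Then $x_j=\sin^2(\pi2^j\theta(x))$ and $\lambda=\ln2$.

**Proposition 2.1.** *For $\mu=4$ there is a validated scheme with $\sigma_{\mathcal A}(x)\le2/3$ for all $x\in(0,1)$.*

*Proof.* The algorithm has a parameter $\ell$ and gives up whenever a test fails. Let $k=\lfloor2N/3\rfloor$. Read $2\ell$ digits, so that $x=2^{-2\ell}(u+b)$ with a known integer $u$ and an unknown $b\in[0,1]$. Test whether this determines $x_0,\dots,x_k$ to accuracy $10^{-p}$, and print them.

Next find $z,t\in2^{-\ell}\mathbb Z$, with $0\le z<1$ and $|t|\le1$, such that $z+tb$ is within $3\cdot2^{-\ell}$ of $2^k\theta(2^{-2\ell}(u+b))$ modulo 1 for all $b\in[0,1]$. Keep only $z$ and $t$. For each of the next $\ell$ digits $b_i$, add $tb_i2^{-i}$ to $z$ modulo 1 and round. Now $z$ is within $(\ell+4)2^{-\ell}$ of $2^k\theta(x)$ modulo 1. If $\pi2^{N-k}(\ell+4)2^{-\ell}\le10^{-p}$, the remaining points are printed from $z$.

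The memory is $2\ell+O(1)$. Since $\theta'$ and $\theta''$ are bounded near $x$, all tests are passed for $\ell=\lceil(1/3+\varepsilon)N\rceil$ and large $N$. ∎

## 3. The general algorithm and its complexity

In this section, $f:D\to D$ is any $C^2$ map.

### 3.1. Specifying the algorithm

The idea is to replace the digits read so far by a linearization at the midpoint of the orbit. Let $k=\lfloor N/2\rfloor$. The algorithm gives up if a test or a search fails.

1. Read $3\ell$ digits, so that $x=2^{-3\ell}(u+b)$ with $b\in[0,1]$. Let $I=2^{-3\ell}[u,u+1]$.
2. Test whether $\operatorname{diam}f^j(I)\le10^{-p}$ for all $j\le k$. Print one point of each $f^j(I)$.
3. Find $z,t\in2^{-2\ell}\mathbb Z$ with $|t|\le2^{-\ell}$ such that
$$|f^k(2^{-3\ell}(u+b))-z-tb|\le3\cdot2^{-2\ell}\quad\text{for all }b\in[0,1].$$
Keep only $z$ and $t$.
4. For $i=1,\dots,\ell$, read the next digit $b_i$ and add $tb_i2^{-i}$, rounded to $2^{-2\ell}\mathbb Z$, to $z$.
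5. Let $I'$ be the set of points of $D$ within $(\ell+4)2^{-2\ell}$ of $z$. Test whether $\operatorname{diam}f^j(I')\le10^{-p}$ for $1\le j\le N-k$. Print one point of each $f^j(I')$.

Steps 3 and 4 guarantee $x_k\in I'$, so no wrong value is printed. The memory is $3\ell+O(1)$. Taking the largest $\ell$ that fits into $S$ bits defines a validated scheme.

### 3.2. Computational complexity

**Lemma 3.1.** *Let $\lambda(x)$ exist and be finite, and put $\Lambda=\max(0,\lambda(x))/\ln2$. There is a sequence $E_N=o(N)$ such that, whenever $i+j\le N$ and $y\in D$ satisfies $|y-x_i|\le2^{-\Lambda j-E_N}$,*
$$
\Big|\operatorname{ld}|Df^j(x_i)|-\frac{j\lambda(x)}{\ln2}\Big|\le E_N,\qquad
\Big|\frac{Df^j(y)}{Df^j(x_i)}-1\Big|\le\frac1N,\qquad
|D^2f^j(y)|\le2^{2\Lambda j+E_N}.
$$
*If $f$ is a polynomial, $y$ may be complex.*

*Proof.* The first inequality holds with some $e_N=o(N)$ in place of $E_N$. In particular $|f'(x_i)|\ge2^{-e_N-O(1)}$ for $i<N$. Take $E_N=5e_N+3\operatorname{ld}N+C$ with a large constant $C$.

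Suppose the second inequality holds up to time $m<j$ on the whole neighborhood. Then $|f^m(y)-x_{i+m}|\le2^{1+e_N-E_N}$, so $f'(f^m(y))/f'(x_{i+m})$ is within $1/(2N^2)$ of 1. Multiplying these ratios continues the induction. The third inequality follows from
$$D^2f^j=Df^j\sum_{m<j}\Big(\frac{f''}{f'}\circ f^m\Big)Df^m. \qquad∎$$

**Theorem 3.1.** *For every $C^2$ map $f:D\to D$, the scheme above satisfies*
$$\sigma_{\mathcal A}(x)\le\frac34\cdot\frac{\max(0,\lambda(x))}{\ln2}$$
*at every $x$ for which $\lambda(x)$ exists and is finite.*

*Proof.* Take $\ell=\lceil(\Lambda/4+\varepsilon)N\rceil$ and $N$ large, so that $\Lambda k\le2\ell-2\varepsilon N$. By Lemma 3.1, for $j\le k$ the function $b\mapsto f^j(2^{-3\ell}(u+b))$ has first derivative $o(2^{-\ell})$ and second derivative $o(2^{-2\ell})$. Thus Steps 2 and 3 succeed. Since $|I'|\le2^{-\Lambda(N-k)-E_N-\varepsilon N}$, the lemma applied at $x_k$ shows that Step 5 succeeds. ∎

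The tests are passed with room to spare. For computable $f$ they can therefore be carried out by approximate evaluation.

## 4. Optimality of the algorithms

From now on $f=f_\mu$ with $\mu$ stochastic, and $\Lambda=\lambda/\ln2$. Put $d=3$ if $\mu<4$ and $d=2$ if $\mu=4$.

**Theorem 4.1.** *For every $\varepsilon>0$ there is a $p_0$ such that, for every $p\ge p_0$ and every scheme, validated or not,*
$$
\operatorname{Leb}\Big\{x:\ S_{min}(x,N,p)\le\Big(\frac d{d+1}\Lambda-\varepsilon\Big)N\Big\}\longrightarrow0\qquad(N\to\infty).
$$

The proof needs some preparation. Subsection 4.1 shows that for $\mu<4$ the curvature of a high iterate carries full information. Subsections 4.2 and 4.3 deduce that value, slope and curvature essentially determine the digits already read. Subsection 4.4 extracts these three numbers from the memory.

### 4.1. The nonlinearity along backward orbits

Let $\mu<4$. Let $(\Omega,\mathbb P)$ be the natural extension of $\rho$. Its points are backward orbits $\omega=(y_0,y_1,\dots)$ with $f(y_{i+1})=y_i$, and the shift $\tau\omega=(y_1,y_2,\dots)$ is ergodic. With $\Delta_i=|Df^i(y_i)|$, the sequence $(y_i)$ is a Markov chain with
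$$\mathbb P(y_i\mid y_0)=\frac{\psi(y_i)}{\psi(y_0)\Delta_i}.$$
Hence $\Delta_i=e^{\lambda i+o(i)}$ almost surely, and
$$
\tfrac1i\ln\mathbb P(y_i\mid y_0)\to-\lambda\quad\text{in probability.} \tag{2}
$$

Almost surely $|y_i-\frac12|\ge e^{-o(i)}$, so $\sum_i\Delta_{i-1}^{-1}|y_i-\frac12|^{-2}<\infty$. Taking square roots successively gives the following standard fact (compare [12]). The inverse branches $g_i$ of $f^i$ with $g_i(y_0)=y_i$ are holomorphic on a common disc about $y_0$. On this disc they have distortion at most 2, and $|f'\circ g_i|\ge e^{-o(i)}$. The limit $h_\omega=\lim_i(g_i-y_i)/g_i'(y_0)$ exists. Its nonlinearity (with a minus sign) and its Schwarzian derivative are
$$
c_\omega=-\frac{h_\omega''}{h_\omega'}=\sum_{i\ge1}\frac{f''}{f'}(g_i)\,g_i',\qquad
q_\omega=-c_\omega'-\frac{c_\omega^2}2=\frac32\sum_{i\ge1}\Big(\frac{f''}{f'}(g_i)\,g_i'\Big)^2. \tag{3}
$$
Write $c(\omega)=c_\omega(y_0)$ and $c_m=D^2f^m/(Df^m)^2$. The chain rule gives
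$$
c(\omega)=c_m(y_m)+\frac{c(\tau^m\omega)}{Df^m(y_m)}. \tag{4}
$$

The first lemma uses the entire parametrizations of backward orbits that also underlie [15].

**Lemma 4.1.** *On a set of full measure, $y_0$ and the germ of $q_\omega$ determine $y_1$.*

*Proof.* The local inverse $\Psi_\omega=h_\omega^{-1}$ satisfies $\Psi_\omega=f^i\circ\Psi_i$, where $\Psi_i(t)=\Psi_{\tau^i\omega}(g_i'(y_0)t)$. By recurrence, the radii of convergence of $\Psi_{\tau^i\omega}$ are bounded below along a subsequence. So almost surely $\Psi_\omega$ and all $\Psi_i$ are entire.

Let $\omega,\omega^*$ have the same $y_0$ and the same germ $q$. Then $\Psi_{\omega^*}=\Psi_\omega\circ M$ for a Möbius map with $M(0)=0$ and $M'(0)=1$. A finite pole of $M$ would make $\Psi_\omega$ bounded near infinity. Hence $M$ is the identity.

Pass to the affine coordinate in which $f(z)=z^2+v$, where $v=\mu/2-\mu^2/4\notin\{0,-2\}$. If $y_1\ne y_1^*$, then $\Psi_1^*=-\Psi_1$, and consequently
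$$
\Psi_2^2+2v=-(\Psi_2^*)^2,\qquad\Psi_2-v=\Psi_3^2 .
$$
So $\Psi_2$ takes each of the three distinct values $v,\pm\sqrt{-2v}$ only with multiplicity at least two. By Nevanlinna's second main theorem [7], a nonconstant entire function has at most two such finite values. ∎

Alberti's theorem [1] states that for a vector-valued function $\Phi$ of locally bounded variation, the matrix $dD\Phi/d|D\Phi|$ has rank one almost everywhere with respect to the singular part of $|D\Phi|$. The next lemma applies it in the same way as in the theory of tangent fields of planar null sets [2].

**Lemma 4.2.** *Let $\gamma_\omega$ be $c_\omega$ or a fixed derivative $q_\omega^{(k)}$, $k\ge0$. If the law of $(y_0,\gamma_\omega(y_0))$ is carried by a Lebesgue null set $E\subset\mathbb R^2$, then $\gamma_\omega'(y_0)$ is almost surely a function of $(y_0,\gamma_\omega(y_0))$.*

*Proof.* Take a rational interval $V\subset D$ and an integer $K$. Let $\Gamma$ be the compact set of sequences $(g_i)$ of successive real inverse branches with the following properties on the disc concentric with $V$ and twice as large: they are holomorphic, have distortion at most 2, and satisfy $|g_i'|\le Ke^{-\lambda i/2}$ and $|f'\circ g_i|\ge K^{-1}e^{-\lambda i/8}$. Countably many boxes $V\times\Gamma$ cover almost all of $\Omega$.

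For Borel $A\subset V$ and compact $\Gamma'\subset\Gamma$,
$$\mathbb P(A\times\Gamma')=\lim_{i\to\infty}\sum_g\rho(gA),$$
where $g$ runs over the branches of depth $i$ occurring in $\Gamma'$. The intervals $gV$ are disjoint and shrink uniformly. Approximating $\psi$ in $L^1$ by continuous functions therefore gives
$$\mathbb P(A\times\Gamma')\le2\frac{|A|}{|V|}\,\mathbb P(V\times\Gamma').$$
So on each box $\mathbb P$ is absolutely continuous with respect to a product of Lebesgue measure and a finite measure on $\Gamma$.

Extend the curves $\gamma$ from $V$ to $C^1$ functions on $D$, and combine all boxes with sufficiently small positive weights. This gives a family $(\gamma_w)$ and a finite measure $\kappa$ with $\int\|\gamma_w\|_{C^1}\,d\kappa<\infty$. It suffices to prove the assertion for $\operatorname{Leb}\times\kappa$ almost every $(y,w)$ with $(y,\gamma_w(y))\in E$.

For a subfamily $G$, put $\Phi_G(y,z)=\kappa\{w\in G:\gamma_w(y)<z\}$. Then $D\Phi_G=(-m_G,1)\nu_G$. Here $\nu_G$ is the image of $\operatorname{Leb}\times\kappa|_G$ under $(y,w)\mapsto(y,\gamma_w(y))$, and $m_G$ is the conditional mean of the slope at a point. Let $\Phi$ and $m$ belong to the whole family. Alberti's theorem, applied to $(\Phi_G,\Phi)$, gives $m_G=m$ for $\nu_G$-almost every point of $E$.

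Now take $G=\{w:\gamma_w'(V_1)\subset V_2\}$ for all pairs of rational intervals $V_1,V_2$. Since $\gamma_w'$ is continuous, it follows that $\gamma_w'(y)=m(y,\gamma_w(y))$ almost everywhere on the set in question. ∎

Let $\nu_y$ be the conditional law of $c(\omega)$ given $y_0=y$, and write $\nu_y(c,r)$ for the mass of $[c-r,c+r]$.

**Proposition 4.1.** *For every $\varepsilon>0$, $\ \mathbb P\{\nu_{y_0}(c(\omega),r)>r^{1-\varepsilon}\}\to0$ as $r\to0$.*

*Proof.* Fix $k\ge0$. By (3) and Cauchy's estimate, for large $i$ the number $q^{(k)}_\omega(y_0)$ is within $e^{-1.8\lambda i}$ of the corresponding $i$-th partial sum, which depends only on $y_i$. Given $y_0$, at most $e^{1.1\lambda i}$ values of $y_i$ have probability at least $e^{-1.1\lambda i}$. By (2), almost surely $y_i$ is one of them for infinitely many $i$. Since $\sum_ie^{-0.7\lambda i}<\infty$, the law of $(y_0,q_\omega^{(k)}(y_0))$ is singular.

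By Lemma 4.2, the pair $(y_0,q_\omega(y_0))$ thus determines all derivatives of $q_\omega$ at $y_0$. By Lemma 4.1 it determines $y_1$.

By (4), the law of $(y_0,c(\omega))$ is invariant and ergodic under $(y,c)\mapsto(f(y),c_1(y)+c/f'(y))$. This map sends null sets to null sets, so the law is either absolutely continuous or singular. In the first case the assertion follows from Lebesgue's differentiation theorem.

In the second case, Lemma 4.2 shows that $(y_0,c(\omega))$ determines $c_\omega'(y_0)$, hence $q_\omega(y_0)$, hence $y_1$. The rest follows the method of Ledrappier and Young [13]. The measure $\nu_{y_0}$ is the sum of at most two mutually singular parts, one for each value of $y_1$. Put
$$
\chi_r(\omega)=\frac{\mathbb P(y_1\mid y_0)\,\nu_{y_1}(c(\tau\omega),r\Delta_1)}{\nu_{y_0}(c(\omega),r)}\le1 .
$$
Differentiation of measures gives $\chi_r\to1$ almost surely. A cover by intervals with overlap at most two gives $\mathbb P(\inf_r\chi_r<t)\le4t$. Hence $\zeta_\eta=\sup_{r\le\eta}(-\ln\chi_r)$ tends to 0 in $L^1$ as $\eta\to0$.

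Let $m=\lfloor(1-\varepsilon/2)\lambda^{-1}\ln(1/r)\rfloor$. With probability tending to one, $r\Delta_i\le\eta$ for all $i<m$. Iterating the definition of $\chi_r$ then gives
$$
\nu_{y_0}(c(\omega),r)\le\mathbb P(y_m\mid y_0)\exp\sum_{i<m}\zeta_\eta(\tau^i\omega).
$$
For small $\eta$, the assertion follows from (2) and the ergodic theorem. ∎

### 4.2. Lines and parabolas

From here on, $\ell\to\infty$ through multiples of 3, and $[Y]_s=\lfloor2^{s\ell}Y\rfloor$. An event holds *typically* if its probability tends to one. Shannon entropy in bits is denoted by $H$, and $U\gtrsim V$ means $U\ge V-o(\ell)$.

The variables to be rounded are typically bounded by $2^{O(\ell)}$, and they are set to zero otherwise. For discrete variables with $2^{O(\ell)}$ values, the following elementary rules hold.

- $H(Y\mid Z)=o(\ell)$ if and only if $Y$ typically lies in a list of $2^{o(\ell)}$ values depending on $Z$. In this case $Z$ is said to *essentially determine* $Y$.
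- If for every $\varepsilon>0$ the variable $Y$ typically avoids any list of $2^{(s-\varepsilon)\ell}$ values depending on $Z$, then $H(Y\mid Z)\gtrsim s\ell$.
- A change of the joint law by $o(1)$ in total variation changes $H(Y\mid Z)$ by $o(\ell)$.

Part (a) of the next lemma is Córdoba's argument [6]. Part (b) follows Wolff's passage from tangencies to the Fourier analysis of the cone [22]. A sharper incidence estimate for well-spaced circles is due to Maldague and Ortiz [16].

**Lemma 4.3.** *Fix $s>0$. Let $P$ be a random polynomial as below, with coefficients bounded by $2^{O(\ell)}$ and top coefficient bounded by $2^{o(\ell)}$. Let $\xi$ be uniform in $[0,1]$ and independent of $P$.*

*(a) If $P(\xi)=A_0+A_1\xi$, then*
$$H([P(\xi)]_s\mid\xi)\gtrsim H([A_0]_0,[A_1]_s).$$

*(b) If $P(\xi)=A_0+A_1\xi+A_2\xi^2$, then*
$$H([P(\xi)]_{2s},[P'(\xi)]_s\mid\xi)\gtrsim H([A_0]_s,[A_1]_s,[A_2]_s).$$

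*The error terms depend only on $s$ and on the bounds for the coefficients.*

*Proof.* Conditioning on the integer part of the top coefficient costs $o(\ell)$, so this coefficient may be assumed to lie in $[0,1)$. Put $r=2^{-s\ell}$. Call the variable on the left $Z$ and the one on the right $Y$.

Let $\mathcal X$ be a finite set of coefficient vectors on which $Y$ is injective. Let $\mathcal L(\xi)$ be lists of at most $L$ values of $Z$, and let $n(\xi)$ count the $A\in\mathcal X$ with $Z(A,\xi)\in\mathcal L(\xi)$. It is shown below that
$$
\int_0^1n(\xi)\,d\xi\le2^{o(\ell)}|\mathcal X|^{1-\alpha}L^\alpha, \tag{5}
$$
with $\alpha=1/2$ in case (a) and $\alpha=1/6$ in case (b).

This implies the lemma. Consider the at most $2^{i+1}$ values of $Y$ whose probability lies in $(2^{-i-1},2^{-i}]$. Form $\mathcal X$ by drawing one vector from the conditional law given each of them. Let $\mathcal L(\xi)$ consist of the values of $Z$ with conditional probability at least $2^{-i+\varepsilon\ell}$ given $\xi$. By (5), the probability that $Y$ has one of these values and $Z\in\mathcal L(\xi)$ is at most $2^{-\alpha\varepsilon\ell+o(\ell)}$. Only $O(\ell)$ values of $i$ matter. So typically
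$$-\operatorname{ld}\Pr(Z\mid\xi)\ge-\operatorname{ld}\Pr(Y)-\varepsilon\ell-1,$$
and taking expectations gives the claim.

*Proof of (5) in case (a).* Two lines can give the same $Z$ only if $|A_0-A_0'|\le2$, and then only on a set of $\xi$ of measure $O(\min(1,r/|A_1-A_1'|))$. The average number of coinciding pairs is therefore $O(\ell|\mathcal X|)$. The Cauchy–Schwarz inequality gives (5).

*Proof of (5) in case (b).* The decoupling theorem for the cone [5, Theorem 1.2] is used in the following form, obtained by a linear change of variables and Hölder's inequality. For $0\le j\le O(1/w)$, let $F^{(j)}$ be a function on $\mathbb R^3$ with Fourier support in
$$
|\eta_0|\asymp R,\qquad\eta_1/\eta_0=jw+O(w),\qquad\eta_2/\eta_0-(\eta_1/\eta_0)^2=O(w^2).
$$
Then $\|\sum_jF^{(j)}\|_6^6\le C_\varepsilon w^{-2-\varepsilon}\sum_j\|F^{(j)}\|_6^6$.

Fix $\xi_0\in[0,r)$ and consider the points $\xi_i=\xi_0+ir$ in $[0,1]$. Let $\phi\ge0$ be a Schwartz function with $\phi\ge1$ on $[0,1]$ and Fourier support in $[-1,1]$. Put
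$$
F_i(A)=\sum_{(z,z')\in\mathcal L(\xi_i)}\phi\big(r^{-2}P(\xi_i)-z\big)\,\phi\big(r^{-1}P'(\xi_i)-z'\big)\,\phi(A_2).
$$
Then $n(\xi_i)\le\sum_{A\in\mathcal X}F_i(A)$. Also $\|F_i\|_\infty=O(1)$ and $\|F_i\|_1=O(r^3L)$, so $\|F_i\|_6^6=O(r^3L)$. The Fourier support of $F_i$ consists of points
$$
\eta=\beta_0(1,\xi_i,\xi_i^2)+\beta_1(0,1,2\xi_i)+\beta_2(0,0,1),\qquad|\beta_0|\le r^{-2},\ \ |\beta_1|\le r^{-1},\ \ |\beta_2|\le1 .
$$

Split $F_i$ smoothly into $O(\ell)$ pieces $F_{i,R}$ with $|\eta_0|\asymp R$, for dyadic $R$ between $r^{-1}$ and $2r^{-2}$. The piece with $R=r^{-1}$ also contains all lower frequencies. Put $F_R=\sum_iF_{i,R}$ and $w=1/(rR)$. Except for the lowest piece, the Fourier support of $F_{i,R}$ satisfies
$$
\frac{\eta_1}{\eta_0}=\xi_i+O(w),\qquad
\frac{\eta_2}{\eta_0}-\Big(\frac{\eta_1}{\eta_0}\Big)^2=\frac{\beta_2}{\beta_0}-\Big(\frac{\beta_1}{\beta_0}\Big)^2=O(w^2).
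$$
Form groups of $O(w/r)$ consecutive indices. Decoupling between the groups and Hölder's inequality within them give
$$
\|F_R\|_6^6\le2^{o(\ell)}\,w^{-2}\,(w/r)^5\,r^{-1}\,r^3L=2^{o(\ell)}w^3r^{-3}L .
$$
For the lowest piece, where $w=1$, Hölder's inequality alone gives the same bound.

The function $F_R$ has frequencies of size $O(R)$, and $\mathcal X$ has $O(1)$ points in each cube of side $1/R$. By the Plancherel–Pólya inequality,
$$\sum_{A\in\mathcal X}|F_R(A)|^6=O(R^3\|F_R\|_6^6)\le2^{o(\ell)}r^{-6}L.$$
Hence $\sum_in(\xi_i)\le2^{o(\ell)}r^{-1}|\mathcal X|^{5/6}L^{1/6}$. Integration over $\xi_0$ gives (5). ∎

### 4.3. Recovering the digits

Let $x$ be uniform in $D$. For $a>0$ put $k(a)=\lfloor a\ell/\Lambda\rfloor$ and
$$
X_a=x_{k(a)},\qquad T_a=\ln|Df^{k(a)}(x)|,\qquad C_a=\frac{D^2f^{k(a)}(x)}{Df^{k(a)}(x)^2}.
$$
The first $d\ell$ digits of $x$ form the integer $[x]_d$. The remaining ones form $B=2^{d\ell}x-[x]_d$. Put $J=([X_d]_1,[T_d]_1,[C_d]_1)$.

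**Proposition 4.2.** *The pair $(B,J)$ essentially determines $[x]_d$.*

Some observations and one more lemma are needed first. Let $k(d+1)\le N=O(\ell)$. The conclusions of Lemma 3.1 typically hold with one sequence $E_N=o(\ell)$ that does not depend on $x$. For $a\le d$, the inverse branch $g$ of $f^{k(a)}$ with $g(X_a)=x$ is then holomorphic on a disc of radius $2^{-o(\ell)}$ about $X_a$. There it has distortion $1+o(1)$, and $|g'|=2^{-a\ell+o(\ell)}$.

Along this branch, $T_a$ and $C_a$ are the values of $T=-\ln|g'|$ and of $T'$. By Cauchy's estimate, the derivatives of $2^{a\ell}g$ and of $T$, of any fixed positive order, are at most $2^{o(\ell)}$ in modulus.

Fix $s>0$. Let $I$ be the interval of the grid $2^{-s\ell}\mathbb Z$ that contains $X_a$, and write $X_a=X_I+2^{-s\ell}\xi$ with $\xi\in[0,1)$. Given $(I,g)$, the point $x$ is uniform in $g(I)$. Because the distortion is $1+o(1)$, the following holds after a change of $o(1)$ in total variation:
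$$
\xi\text{ is uniform and independent of }(I,g). \tag{6}
$$

**Lemma 4.4.** *Let $\mu<4$, $0<s<a\le3$ and $t>0$. For every function $Z$ of $x$ with $2^{O(\ell)}$ values,*
$$
H(Z,[T_a]_t,[C_a]_s\mid X_a)\gtrsim s\ell+H(Z,[T_{a-s}]_t\mid X_{a-s}).
$$

*Proof.* Let $m=k(a)-k(a-s)$. By the chain rule, $C_a=c_m(X_{a-s})+C_{a-s}/Df^m(X_{a-s})$. Typically the last term is at most $2^{-s\ell+o(\ell)}$ in modulus. So $X_{a-s}$ essentially determines $[C_a]_s$.

Suppose that, along a subsequence, lists $\mathcal L(X_a)$ of size $2^{(s-\varepsilon)\ell}$ contain $[C_a]_s$ with probability bounded away from zero. Put $r=2^{-(s-\varepsilon/2)\ell}$. Let $E$ be the set of $y$ for which $c_m(y)$ is within $r$ of $2^{-s\ell}\mathcal L(f^m(y))$. Then $\Pr(X_{a-s}\in E)$ is bounded away from zero, and by (1) so is $\rho(E)$.

By (4), with probability bounded away from zero, $c(\omega)$ is then within $2r$ of one of $2^{(s-\varepsilon)\ell}$ points depending only on $y_0$. This contradicts Proposition 4.1. Hence $H([C_a]_s\mid X_a)\gtrsim s\ell$.

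Finally, $X_{a-s}$ determines $X_a$ and $T_a-T_{a-s}$, and it essentially determines $[C_a]_s$. Therefore
$$H(Z,[T_a]_t\mid X_a,[C_a]_s)\gtrsim H(Z,[T_{a-s}]_t\mid X_{a-s}).$$
Adding the two inequalities proves the lemma. ∎

*Proof of Proposition 4.2.* There are two cases.

**1st case: $\mu<4$.** The slope is treated first. Let $0<s\le1/2$, and use (6) with $a=2s$. Put
$$P(\xi)=2^{s\ell}T(X_I)+T'(X_I)\xi.$$
By Taylor's formula, $2^{s\ell}T_{2s}=P(\xi)+O(2^{-s\ell+o(\ell)})$. The coefficients, rounded as in Lemma 4.3(a), essentially determine $([T_{2s}]_s,[C_{2s}]_s)$. Apply that lemma conditionally on $I$, and then Lemma 4.4:
$$
H([T_{2s}]_{2s}\mid X_{2s})\gtrsim H([T_{2s}]_s,[C_{2s}]_s\mid X_{2s})\gtrsim s\ell+H([T_s]_s\mid X_s).
$$
Summing over $s=1/2,1/4,\dots,2^{-i}$, for arbitrary fixed $i$, gives
$$
H([T_1]_1\mid X_1)\gtrsim\ell. \tag{7}
$$

Next the position of $x$ relative to the dyadic grid is included. Put
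$$H_a=H([B]_{a-1},[T_a]_1\mid X_a),$$
so that (7) reads $H_1\gtrsim\ell$. Let $a\in\{4/3,5/3,2\}$. Choose $j$ uniformly from $\{0,\dots,2^{(3-a)\ell}-1\}$, independently of $x$, and let $G$ be the fractional part of $2^{a\ell}x+2^{(a-3)\ell}j$. Then $G=2^{(a-3)\ell}(j'+B)$, where $j'$ is again uniform and independent of $x$. Thus, for $\beta\in\{a-4/3,\,a-1\}$ and every discrete function $Z$ of $x$,
$$
H([G]_{3-a+\beta},Z\mid X_a)=(3-a)\ell+H([B]_\beta,Z\mid X_a). \tag{8}
$$

Use (6) with $s=2/3$. Let $\gamma=2^{a\ell}g+2^{(a-3)\ell}j$, shifted by an integer so that $\gamma(X_I)\in[0,1)$. At the point $X_a$,
$$\gamma\equiv G\pmod1,\qquad|\gamma'|=2^{a\ell}e^{-T_a},\qquad\gamma''=-C_a\gamma',$$
and $2^{-o(\ell)}\le|\gamma'|\le2^{o(\ell)}$. Put
$$
P(\xi)=2^{4\ell/3}\gamma(X_I)+2^{2\ell/3}\gamma'(X_I)\,\xi+\tfrac12\gamma''(X_I)\,\xi^2 .
$$
The numbers $P(\xi),P'(\xi),P''(\xi)$ equal $2^{4\ell/3}\gamma,\ 2^{2\ell/3}\gamma',\ \gamma''$ at $X_a$, up to errors $2^{-2\ell/3+o(\ell)}$. Consequently:

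- $([G]_2,[T_a]_1)$ essentially determines $([P(\xi)]_{2/3},[P'(\xi)]_{1/3})$;
- $\xi$ and the coefficients of $P$, rounded at scale $2^{-\ell/3}$, essentially determine $([G]_{5/3},[T_a]_1,[C_a]_{1/3})$.

Lemma 4.3(b) with $s=1/3$, applied conditionally on $I$, yields
$$
H([G]_2,[T_a]_1\mid X_a)\gtrsim H([G]_{5/3},[T_a]_1,[C_a]_{1/3}\mid X_a).
$$
By (8) and Lemma 4.4,
$$
H_a\gtrsim H([B]_{a-4/3},[T_a]_1,[C_a]_{1/3}\mid X_a)\gtrsim\ell/3+H_{a-1/3}.
$$
Three such steps give $H_2\gtrsim2\ell$. One more application of Lemma 4.4 gives
$$H([B]_1,[T_3]_1,[C_3]_1\mid X_3)\gtrsim3\ell.$$

By (1) and the absolute continuity of $\rho$, also $H([X_3]_1)\gtrsim\ell$. Therefore $H([B]_1,J)\gtrsim4\ell$. On the other hand, the derivative bounds show that $[x]_4$ essentially determines $([B]_1,J)$, and $H([x]_4)=4\ell$. It follows that $H([x]_4\mid[B]_1,J)=o(\ell)$, which proves the assertion.

**2nd case: $\mu=4$.** Here $k(2)=2\ell$, and
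$$
X_2=\sin^2(\pi2^{2\ell}\theta(x)),\qquad e^{T_2}=2^{2\ell}\sqrt{\frac{X_2(1-X_2)}{x(1-x)}} .
$$
Typically $x$ and $X_2$ have distance at least $1/\ell$ from $\{0,\frac12,1\}$. So $J$ essentially determines $[x]_1$ and $[2^{2\ell}\theta(x)\bmod1]_1$.

Any other point with the same $B$ and the same values of these two variables has the form $x+h2^{-2\ell}$, with an integer $0<|h|\le2^\ell$. Moreover,
$$\Theta_h(x)=2^{2\ell}\big(\theta(x+h2^{-2\ell})-\theta(x)\big)$$
must be within $2^{-\ell}$ of an integer.

Now $\theta''(x)=(2x-1)/\big(4\pi(x(1-x))^{3/2}\big)$. On each of the two intervals of typical $x$, the function $\Theta_h$ is therefore monotone, and $|\Theta_h'|/|h|$ lies between $\ell^{-O(1)}$ and $\ell^{O(1)}$. So each $h$ occurs on a set of measure at most $\ell^{O(1)}2^{-\ell}$. The expected number of competing points is $\ell^{O(1)}$, and Markov's inequality completes the proof. ∎

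### 4.4. The lower bound

*Proof of Theorem 4.1.* Fix a large integer $K$. Let $\ell$ be the largest multiple of 3 with $(d+1)\ell\le\Lambda N$, and put
$$n=d\ell,\qquad S_0=\Big(\frac d{d+1}\Lambda-\varepsilon\Big)N=d\ell-\varepsilon N+O(1).$$

Call $x$ *regular* if the conclusions of Lemma 3.1 hold with the common sequence $E_N$, and at most $\ell/(2K^2)$ of the points $x_0,\dots,x_N$ lie within $2\cdot10^{-p}$ of $\frac12$. By Birkhoff's theorem there is a $p_0$, depending only on $K$ and $\mu$, such that $x$ is typically regular for every $p\ge p_0$.

The *itinerary* of a point records on which side of $\frac12$ its iterates lie. Two observations are used.

(i) For regular $x$, correct outputs over any range of times leave at most $2^{\ell/(2K^2)}$ possibilities for the itinerary over that range. Indeed, only outputs within $10^{-p}$ of $\frac12$ are ambiguous.

(ii) Let $i+m\le N$. The points $x_i$, for regular $x$, that have a given itinerary of length $m$ are covered by $2^{o(\ell)}$ intervals of length $2^{-\Lambda m}$. To see this, note that the itinerary defines an interval on which $f^m$ is monotone. By Lemma 3.1, that interval contains the $2^{-\Lambda m-E_N}$-neighborhood in $D$ of each such point, and the image of this neighborhood has length at least $2^{-2E_N-1}$. Hence at most $2^{2E_N+1}$ of the neighborhoods are pairwise disjoint.

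*The memory determines the value.* Put $m=k(d+K^{-2})$. For $S\le S_0$, let $U_S$ be the set of regular $x$ on which the algorithm with $S$ bits succeeds and prints at most $m$ values during the first $n$ steps.

If it prints more, the first $m$ outputs depend only on $[x]_d$. By (i) and (ii), the regular successful points of this kind have measure at most
$$2^{d\ell}\cdot2^{\ell/(2K^2)}\cdot2^{-(d+K^{-2})\ell+o(\ell)},$$
which is exponentially small. So it suffices to bound the measure of $\bigcup_SU_S$.

Let $x\in U_S$, and let $Q$ be the state after $n$ steps. Then $(S,Q,B)$ determines all later outputs, and their indices are found by counting back from $N$. These outputs include $\hat x_m,\dots,\hat x_N$. Guess the itinerary between the times $k(d)$ and $m$, and then apply (i) and (ii). This places $[X_d]_1$ in a list depending only on $(S,Q,B)$, of size at most
$$
2^{(1+1/\Lambda)\ell/K^2}\qquad\text{for large }N. \tag{9}
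$$

*The memory determines slope and curvature.* Let $I$ be the dyadic interval of length $2^{-n-\lfloor\ell/K\rfloor}$ that contains $x$. Draw $N^3$ independent uniform points from $I$. They have the same first $n$ digits as $x$. Their tails $B_1,\dots,B_{N^3}$, together with $B$, are independent of $[x]_d$.

Discard those $x$ that belong to some $U_S$ of relative measure less than $N^{-2}$ in $I$. They have total measure $O(1/N)$. Outside a further event of probability $o(1)$, the sample points have mutual distances at least $N^{-7}|I|$, and at least $K$ of them lie in the same set $U_S$ as $x$. These $K$ points lead to the same state $Q$ as $x$.

Consider $\varphi(b)=f^{k(d)}(2^{-n}([x]_d+b))$. By (9), once $S$, $Q$ and the $K$ indices are given, there are at most $2^{(1+1/\Lambda)\ell/K}$ possibilities for the values of $\varphi$ at the corresponding tails, to accuracy $2^{-\ell}$.

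By Lemma 3.1 and Cauchy's estimate, the derivatives of $\varphi$ up to order $K$ are at most $2^{o(\ell)}$ on the interval of tails. That interval has length $2^{-\lfloor\ell/K\rfloor}$. So the Taylor polynomial of degree $K-1$ at $B$ agrees there with $\varphi$ up to $2^{-\ell+o(\ell)}$. Lagrange interpolation at the $K$ tails therefore gives $\varphi^{(j)}(B)$ with error at most $2^{-\ell+j\ell/K+o(\ell)}$ for $j=0,1,2$. Now
$$
\varphi(B)=X_d,\qquad|\varphi'(B)|=2^{-n}e^{T_d}\ge2^{-o(\ell)},\qquad\frac{\varphi''(B)}{\varphi'(B)^2}=C_d .
$$
So each choice of the $K$ values leaves at most $2^{3\ell/K+o(\ell)}$ possibilities for $J$.

*Counting.* By Proposition 4.2, typically $[x]_d$ lies in a list of $2^{o(\ell)}$ values depending on $(B,J)$. Take the union of these lists over all choices of $S$, $Q$, the $K$ indices and the possibilities above. The result is a list that depends only on the tails and has at most
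$$2^{S_0+(4+1/\Lambda)\ell/K+o(\ell)}$$
elements. Outside an event of probability $o(1)$, it contains $[x]_d$ whenever $x\in\bigcup_SU_S$.

But $[x]_d$ is uniform on $2^{d\ell}$ values and independent of the tails. Hence
$$
\operatorname{Leb}\Big(\bigcup_SU_S\Big)\le o(1)+2^{-\varepsilon N+(4+1/\Lambda)\ell/K+o(\ell)} .
$$
This tends to zero if $K$ is large enough in terms of $\varepsilon$ and $\mu$. ∎

By Fatou's lemma, Theorem 4.1 gives $\limsup_NS_{min}(x,N,p)/N\ge\frac d{d+1}\Lambda-\varepsilon$ for almost every $x$ and all $p\ge p_0$. Together with Proposition 2.1 and Theorem 3.1, this yields the final result.

**Theorem 4.2.** *Let $\mu$ be stochastic. Every scheme for $f_\mu$ satisfies, for Lebesgue almost every $x$,*
$$
\sigma_{\mathcal A}(x)\ge\frac34\cdot\frac\lambda{\ln2}\quad\text{if }\mu<4,\qquad\qquad\sigma_{\mathcal A}(x)\ge\frac23\quad\text{if }\mu=4 .
$$
*In both cases a validated scheme attains equality almost everywhere.*

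**Corollary 4.1.** *For almost every $\mu\in(0,4]$, the optimal memory rate of $f_\mu$ is $\frac34\max(0,\lambda(x))/\ln2$ for almost every $x$.*

*Proof.* By [14], almost every parameter is stochastic or has an attracting cycle that attracts almost every point. In the second case, apart from the countably many superattracting parameters, $\lambda(x)$ is finite and negative almost everywhere. Theorem 3.1 then gives the rate zero. ∎

## 5. Conclusions

Two points have been established. First, the loss of significance rate of [21] overstates the memory that must be carried through a one-pass computation of a chaotic orbit. A single linearization at the midpoint of the orbit saves a quarter of it. Second, for the stochastic logistic maps with $\mu<4$, no encoding saves more. The exceptional value $2/3$ at $\mu=4$ reflects the one parameter in this range at which the rigidity statement of Lemma 4.1 fails.

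The lower bound concerns almost every initial value, sufficiently high fixed accuracy, and algorithms that print the whole orbit segment after reading each digit only once. It makes no claim about individual rational initial values or about algorithms that reread their input. It also remains open here whether the constants $3/4$ and $2/3$ can be attained when the scratch space between two digits is counted as well.
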